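# BAYESIAN GROUP DECISIONS ON A DIRECTED PATH: TIE-BREAKING AND THE SPEED OF AGGREGATION

Claude

*Autonomous unpublished manuscript*

We ask how much information a tie-breaking rule can carry along a directed path of myopic agents. Each agent receives one signal about a binary state, i.i.d. and symmetric, and then observes her predecessor's action in every round. For binary signals, we solve the dynamics of Bayesian agents who switch actions when indifferent. This rule has been claimed to aggregate information perfectly, but its error probability converges to an explicit positive constant. We then consider all rules that are common to the agents and treat the two states alike. Suppose that the signals have finite Kullback–Leibler divergence, and that an agent must take the matching action once her odds exceed a fixed bound. Then, even with countably many actions, the error at time $t$ is at least $e^{-C\sqrt t}$ for infinitely many $t$, and for all large $t$ if the errors are summable. The exponent $1/2$ is best possible over this class of signals.

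We also show that learning from binary signals is possible if beliefs in an arbitrarily small interval around indifference are treated as ties. Resolving these near ties in favor of the predecessor makes the error decay faster than every power of $t$. A rule that depends on the agents' positions, and so lies outside the scope of our lower bound, gives the $n$-th agent a final error of $O(e^{-c\sqrt n})$.

## 1. INTRODUCTION

In a chain of command, recommendations travel in one direction and are revised many times. Each member sees the entire sequence of her predecessor's recommendations, and the timing of the revisions can be more informative than the latest one. If the members could say whatever they liked, one bit per round would suffice to forward every signal. A myopic Bayesian agent has this freedom only when she is indifferent. It is therefore natural to ask how much can be achieved by using her moments of indifference well.

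Repeated Bayesian decisions on networks were studied by Gale and Kariv (2003) and Rosenberg et al. (2009). Mossel et al. (2014) prove learning on large connected undirected networks when private beliefs have no atoms. They also observe that it fails on the undirected path if signals are binary and indifferent agents follow their own signals. Kanoria and Tamuz (2013) treat trees. Explicit solutions are rare, and the agents' computations are PSPACE-hard in general (Hązła et al. (2019)).

Our question comes from Appendix D of Jadbabaie et al. (2017). They note that on a directed path with binary signals, agents who keep their own signals at ties learn nothing. They assert that switching at ties instead yields *perfect aggregation*, in which every agent follows the majority of all signals that could have reached her. The error would then decay exponentially in time. We show that this assertion is incorrect, and that no other common and symmetric tie-breaking rule can repair it.

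The closest quantitative results concern tandems, in which each agent sends one message, once. With one-bit messages, learning is possible for unbounded likelihood ratios (Cover (1969)) and impossible for bounded ones (Drakopoulos et al. (2013)). Tay et al. (2008) prove that, with bounded divergences, the error of $n$ such agents is $\Omega(e^{-cn^d})$ for every $d>1/2$. Kanoria and Montanari (2011) obtain subexponential bounds on trees. These results rest on the small capacity of the links. They do not apply here, where a link carries arbitrarily many bits and the obstruction is the rationality of the sender.

Harel et al. (2021) and Huang et al. (2024) bound the speed of rational learning when fresh signals arrive in every period, a setting in which errors decay exponentially. Hann-Caruthers et al. (2024) study the timing of irreversible actions on a line. Peres et al. (2017) show that rare departures from rationality can break the cascades of sequential learning.

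Section 2 describes the model. In Section 3 we solve the switching rule and find that agents ultimately use the signals only until their running sum has covered a range of three. Section 4 contains the square-root barrier. It applies even to agents who may send arbitrary messages as long as their odds are moderate. In Section 5 we give two rules that learn from binary signals by exploiting near ties. Section 6 discusses what remains open.

## 2. RATIONAL DECISIONS ALONG A PATH

### 2.1. *The Model*

The state $\theta\in\{+,-\}$ is uniform. We write $\mathbb P$ and $\mathbb Q$ for probabilities conditioned on $\theta=+$ and $\theta=-$. The *log-ratio* of an event $E$ is $\log(\mathbb P(E)/\mathbb Q(E))$. We often use the fact that the log-ratio of a disjoint union lies between the smallest and largest log-ratios of its parts.

Agents are labeled by the integers, and agent $i$ observes agent $i-1$. The private signals $s_i$ are i.i.d. given $\theta$. Their two laws are mutually absolutely continuous, and are exchanged by an involution $s\mapsto -s$ of the signal space. We denote the log-likelihood ratio of a signal by $\lambda(s)$, and the Kullback–Leibler divergence between the two laws by $D$. Private coin flips, if any, are regarded as part of the signal.

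The action space $\mathcal A$ is finite or countable. It carries an involution that exchanges two distinct actions $\top$ and $\bot$. For binary actions these are $+$ and $-$. At time $t=0,1,2,\ldots$, agent $i$ knows $s_i$ and $a_{i-1,0},\ldots,a_{i-1,t-1}$. She forms the posterior log-odds $\phi_{i,t}$ of the state $+$, and takes the action $a_{i,t}$. This action depends only on $s_{i-t},\ldots,s_i$, so the infinite path merely removes the boundary effects of a long finite one.

**DEFINITION 1** (Conventions) *A convention is a measurable rule, common to all agents, that maps an agent's information at each time to an action. It is neutral if reflecting her signal and all of her observations reflects her action.*

**DEFINITION 2** ($B$-rationality) *Let $B\ge0$. A rule is $B$-rational if, almost surely, $a_{i,t}=\top$ whenever $\phi_{i,t}>B$, and $a_{i,t}=\bot$ whenever $\phi_{i,t}<-B$.*

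With binary actions, the $0$-rational conventions are exactly the common tie-breaking rules of myopic Bayesian agents. Switching, staying, following one's own signal, copying the predecessor and tossing a fair coin are all neutral ways to break ties. For $B>0$, nothing is required of an agent whose log-odds lie in $[-B,B]$.

The error probability of a neutral convention is $\varepsilon_t=\mathbb P(a_{i,t}\ne\top)$. If an event $E$ is determined by the information of agent $i$ at time $t$, then $B$-rationality gives

$$\mathbb Q(E)\le e^B\,\mathbb P(E)\qquad\text{whenever } a_{i,t}\ne\bot\text{ on }E.\tag{2.1}$$

Moreover, $\mathbb Q\ge e^{-B}\mathbb P$ on her information sets with $\phi_{i,t}\le B$. Hence every guess of $\theta$ based on her information satisfies

$$\Pr(\text{the guess is wrong})\ \ge\ \tfrac12e^{-B}\,\mathbb P(a_{i,t}\neq\top).\tag{2.2}$$

A lower bound on $\varepsilon_t$ therefore limits what she knows, as well as what she does.

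### 2.2. *Binary Signals and the Backward Walk*

By *binary signals* we mean $s_i\in\{+1,-1\}$ with $\mathbb P(s_i=+1)=p\in(1/2,1)$. Put $q=1-p$ and $\ell=\log(p/q)$. The *backward walk* of agent $i$ is

$$W_0=0,\qquad W_m=s_i+s_{i-1}+\cdots+s_{i-m+1}.$$

Let $\rho_z$ be the first time at which its range (maximum minus minimum) equals $z$, and let $R^i_z$ be the sign of $W_{\rho_z}$. The *record word* $R^i=R^i_1R^i_2\cdots$ thus has a plus for each new maximum and a minus for each new minimum.

We use the following standard identity. If $E$ is determined by the walk up to an almost surely finite stopping time $\rho$, then

$$\mathbb P(E)=\mathbb E_{\mathbb Q}\big[e^{\ell W_\rho};E\big].\tag{2.3}$$

## 3. THE CASE OF SWITCHING AT TIES

Under the switching rule, each agent announces the more likely state, and she reverses her previous action if $\phi_{i,t}=0$. In Appendix A we determine every action taken under this rule, and deduce:

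**THEOREM 1** (Switching stops at range three) *With binary signals and the switching rule, $a_{i,t}=R^i_3$ for all $t\ge\rho_3$. Consequently,*

$$\lim_{t\to\infty}\varepsilon_t=\frac{q^3(1+2p^2)}{(1-pq)(1-2pq)}>0 .$$

For $p=2/3$, the error falls from $1/3$ to $17/105$ and no further.

**EXAMPLE 1** (Failure of perfect aggregation) Let $(s_i,\ldots,s_{i-4})=(+,+,-,-,-)$. At time three, agent $i$ knows the first four signals. She is indifferent and switches to $-$. Her predecessor's action at time three is $-$ regardless of the fifth signal. Hence she is still indifferent at time four, and switches back to $+$, against the majority. The argument of Jadbabaie et al. (2017) recovers the last of several signals from the others and their overall majority. This is impossible when the other signals already decide the majority.

## 4. A SQUARE-ROOT BARRIER

One might hope that a more elaborate convention, or a richer vocabulary, restores exponential decay. In Appendix B we prove:

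**THEOREM 2** (Square-root barrier) *Suppose $D<\infty$. For every $B<\infty$ and every neutral $B$-rational convention, either $\sum_t\varepsilon_t=\infty$, or there is a constant $C$ such that*

$$\varepsilon_t\ge e^{-C\sqrt t}\qquad\text{for all large }t.$$

*In either case, such a bound holds for infinitely many $t$. The constant may depend on the signals and on the convention.*

The square root has the following explanation. Suppose that an agent holds the wrong opinion until time $n$. Someone $k$ places downstream cannot be affected by a retraction before time $n+k$. If the wrong opinion made many converts during this interval, late conversions would be much more often wrong than right, contrary to (2.1). So an opinion that has traveled a distance $k$ against the evidence makes only boundedly many converts in the next $k$ rounds. By time $t$ it has traveled a distance $O(\sqrt t)$. In the other state, the same $O(\sqrt t)$ signals hold back the *correct* opinion, and they occur with probability $e^{-O(\sqrt t)}$.

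When beliefs are revealed in full, the path is transparent in the sense of Jadbabaie et al. (2017): $\phi_{i,t}=\sum_{j=i-t}^i\lambda(s_j)$, and informative signals give exponentially small errors. Any cap on the reports destroys this rate.

**COROLLARY 1** (Capped beliefs) *Suppose that the signal space is finite, and that agents announce $\phi_{i,t}$ truncated to $[-B,B]$ for some $0<B<\infty$. Then an agent's best guess at time $t$ is wrong with probability at least $e^{-C\sqrt t}$ for infinitely many $t$.*

Indeed, this convention is neutral, is $B$-rational and uses countably many actions, so Theorem 2 and (2.2) apply. Observing more predecessors does not remove the barrier either, as we also show in Appendix B.

**COROLLARY 2** (Several predecessors) *If $\lambda$ is bounded, Theorem 2 remains true when each agent observes her $r$ nearest predecessors, for any fixed $r$.*

### 4.1. *Sharpness of the Exponent*

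The next result uses the threshold rule familiar from tandems (Cover (1969); Tay et al. (2008)).

**PROPOSITION 1** (Heavy-tailed signals) *Let $\gamma>0$. Suppose that signals are real, with density proportional to $(1+|s|)^{-1-\gamma}/(1+e^{-s})$ under $\mathbb P$ and the reflected density under $\mathbb Q$. Then Bayesian agents with binary actions have $\varepsilon_t\le2\exp(-ct^{1/(1+\gamma)})$ for some $c>0$.*

PROOF: Here $\lambda(s)=s$, and $\pi(y):=\mathbb P(s_i\ge y)\ge c_0y^{-\gamma}$ for $y\ge1$. Put $y_t=\log(2/\varepsilon_t)>1$. At time $t+1$ an agent could follow her signal if $|s_i|\ge y_t$, and copy her predecessor otherwise. Her Bayesian action is at least as accurate, so

$$\varepsilon_{t+1}\le\varepsilon_t(1-\pi(y_t))+e^{-y_t}\pi(y_t)=\varepsilon_t\big(1-\pi(y_t)/2\big).$$

Thus $y_{t+1}\ge y_t+c_0y_t^{-\gamma}/2$, and $y_t^{1+\gamma}$ grows by at least $c_0/2$ in every round. *Q.E.D.*

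For $\gamma>1$ the divergence is finite. Letting $\gamma\downarrow1$ shows that the exponent $1/2$ in Theorem 2 cannot be lowered, even for exactly Bayesian agents with two actions. Taking $\gamma<1$ shows that the hypothesis $D<\infty$ cannot be dropped.

## 5. THE CASE OF NEAR TIES

We return to binary signals and binary actions, and fix any tolerance $\eta\in(0,\ell/2)$. Under the switching rule, information is blocked by agents whose beliefs approach indifference without reaching it. An arbitrarily small deference to the predecessor removes these blocks.

> **(A1: DEFER).** Agent $i$ starts with $a_{i,0}=s_i$. At time $t+1$ she copies $a_{i-1,t}$, unless $a_{i-1,t}\,\phi_{i,t+1}<-\eta$, in which case she takes the opposite action.

This convention is neutral and $\eta$-rational. In Appendix C we prove:

**THEOREM 3** (Deference restores learning) *With binary signals, (A1) has $\varepsilon_t=O(t^{-\beta})$ for every $\beta>0$. It also has $\varepsilon_t\ge e^{-C\sqrt t}$ for all large $t$.*

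We can prove a much faster rate if agents may use their positions. Let $F_+$ be the map that turns the first minus of a word into a plus, and leaves a word without minuses unchanged. Define $F_-$ symmetrically. Then

$$R^i=F_{s_i}(R^{i-1}).\tag{5.1}$$

To see this, let $s_i=+$. The walk of agent $i$ begins with a new maximum, and then follows the walk of agent $i-1$ raised by one. Every record of the latter remains a record, except for its first new minimum, which is now only a return to zero. So a plus is prepended and the first minus is deleted, which is the effect of $F_+$.

The map $F_s$ can be applied one letter at a time, so agents can spell out their record words through their actions. This stores a count in the timing of the revisions. The construction is related to the saturating counter of Hellman and Cover (1970), and to the memory of alternating extremes in Preisach hysteresis (Mayergoyz (1991)). The additional requirement here is that every letter be a nearly optimal action when it is played. For this reason the words must lengthen slowly.

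Consider the path of agents $1,2,\ldots$, in which agent 1 observes nobody. Divide it into consecutive *stages*, where stage $y$ has $Ly$ agents and $L$ is a large integer.

> **(A2: RECORD).** An agent $j$ of stage $y$ uses a word $w^j$ of length $y$, with $w^1=s_1$.
>
> 1. For $j\ge2$, let $v=w^{j-1}$. If $j$ is the first agent of her stage, extend $v$ by repeating its last letter.
> 2. Set $w^j=F_{s_j}(v)$. Its first letter is $s_j$.
> 3. Play the first letter up to time $j$, the $z$-th letter at time $j+z-1$, and the last letter thereafter.

Letter $z$ of $w^j$ depends only on $s_j$ and the first $z$ letters of $v$. The agent has seen these by time $j+z-1$, so the rule is well defined. In Appendix D we prove:

**THEOREM 4** (Stretched-exponential learning) *For binary signals and every $\eta\in(0,\ell/2)$, there is an $L$ for which (A2) is $\eta$-rational for every agent at every time. Agent $n$ reaches her final action by time $n+\sqrt{2n}$. It is wrong with probability at most $Ce^{-c\sqrt n}$, where $c,C>0$ depend only on $p$ and $\eta$.*

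## 6. DISCUSSION AND FUTURE DIRECTIONS

On a directed path, a confident agent can convey only that she has not yet changed her mind. For neutral conventions and signals of finite divergence, we showed that this alone rules out errors of order $e^{-\omega(\sqrt t)}$, and that the exponent is sharp over this class. Switching at ties falls far short of the barrier, while small departures from exact optimality restore learning from binary signals.

For bounded signals, our bounds do not match within a single class of rules. The rule (A2) attains the square-root scale, but it depends on positions, and Theorem 2 does not cover such rules. Nor does it cover rules that favor one of the states. We expect that (A1) has error $e^{-\Theta(\sqrt t)}$, but have not proved this. It also remains open whether any exactly Bayesian tie-breaking rule learns from binary signals, and whether the barrier holds on the undirected path.

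## APPENDIX A: THE DYNAMICS OF THE SWITCHING RULE

Fix an agent and her backward walk. For $m\ge1$, consider the last time in $\{1,\ldots,\min(m,\rho_3)\}$ at which the walk is at its running maximum or minimum. Put $x_m=+$ in the first case and $x_m=-$ in the second.

Up to time $\rho_2$, the $x_m$ are the steps of the walk, and $\rho_2$ is the first index with $x_m=x_{m-1}$. Let $[b,b+2]$ be the interval covered at time $\rho_2$, so that $b\in\{-2,-1,0\}$. From then on, $x_m$ records the endpoint visited last, until it freezes at $R^i_3$.

Call $m$ an *arrival* if $m=\rho_2$, or if $m>\rho_2$ and $x_m\ne x_{m-1}$. At an arrival, $W_m=b+2$ if $x_m=+$, and $W_m=b$ if $x_m=-$. Arrivals precede $\rho_3$ and are at least two steps apart. An arrival is *null* if $W_m=0$. The arrival $\rho_2$ is never null. The sequence $x_1,\ldots,x_m$ determines all arrivals up to $m$ and which of them are null.

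**LEMMA 1** *Let $Y_m$ be the log-ratio of the observed value of $(x_1,\ldots,x_m)$. If $m\le\rho_2$, then $Y_m=\ell W_m$. If $m\ge\rho_2$, let $m_0$ be the last arrival up to $m$. Then $Y_m=\ell W_{m_0}$ when $m-m_0\le1$. Otherwise $Y_m$ lies strictly between $\ell W_{m_0}$ and $\ell(W_{m_0}+x_m)$.*

PROOF: The first claim holds because all steps are revealed. For the others, take $x_m=+$. The event specifying $x_1,\ldots,x_{m_0}$ depends on the first $m_0$ steps and fixes $W_{m_0}=b+2$. By (2.3), its log-ratio is $\ell W_{m_0}$.

The remaining information concerns independent steps. It is the complement of the event $A$ that the walk, started at $b+2$, hits $b$ before $b+3$ and does so within $m-m_0$ steps. If $m-m_0\le1$, then $A$ is empty. Otherwise $A$ has positive probability and log-ratio $-2\ell$, so $A^c$ has positive log-ratio. On $A^c$, the displacement on hitting $\{b,b+3\}$ is $-2$ or $+1$, and both values have positive probability. Hence the log-ratio of $A^c$ is less than $\ell$. *Q.E.D.*

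**LEMMA 2** *Under the switching rule, $a_{i,m}=x_{m+1}$, unless $m$ is a null arrival, in which case $a_{i,m}=-x_{m+1}$.*

PROOF: We use induction on $m$, for all agents at once. The case $m=0$ is clear. Let $m\ge1$, assume by symmetry that $s_i=+$, and mark the predecessor's quantities with primes, so that $W_{m+1}=1+W'_m$.

By the induction hypothesis, the predecessor's actions before time $m$ and the sequence $x'_1,\ldots,x'_m$ determine each other. This is because the earlier entries tell us which entry is to be reversed. Hence $\phi_{i,m}=\ell+Y'_m$. There are three cases.

1. *$m<\rho'_2$.* Then $\phi_{i,m}=\ell W_{m+1}$, and $W$ has had no null arrival. If $s_{i-1}=+$, then $W$ has stayed in $\{1,2\}$, and both $x_{m+1}$ and the action are $+$. If $s_{i-1}=-$, then $W$ alternates between 1 and 0. The agent plays $+$ at 1 and switches to $-$ at 0, which again equals $x_{m+1}$.

2. *$m\ge\rho'_2$ and $b'=0$.* Then $W$ has reached 3 without returning to 0. So $x$ is constantly $+$, with no null arrival. Lemma 1 gives $Y'_m>-\ell$, and the action is $+$.

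3. *$m\ge\rho'_2$ and $b'<0$.* Then $b=b'+1$ and $x_{m+1}=x'_m$. For $n\ge\rho'_2$, the index $n+1$ is an arrival of $W$ exactly when $n$ is an arrival of $W'$. There are no earlier null arrivals of $W$. As $b+2>0$, null arrivals have sign $-$.

   If $x'_m=+$, then $m$ is not a null arrival. Also $\phi_{i,m}\ge\ell(b+2)>0$, so the action is $+$.

   If $x'_m=-$, then $\phi_{i,m}\le\ell b\le0$. By Lemma 1, a tie occurs exactly when $m+1$ or $m$ is a null arrival. In the former case her previous action was $+$, and she switches to $-=x_{m+1}$. In the latter case it was $-$, and she switches to $+=-x_{m+1}$. Without a tie she plays $-=x_{m+1}$. *Q.E.D.*

PROOF OF THEOREM 1: Lemma 2 gives $a_{i,t}=R^i_3$ for $t\ge\rho_3$, so $\varepsilon_t\to\mathbb P(R^i_3=-)$.

The first repeated step is a plus with probability $p^2(1+q)/(1-pq)$, and a minus with probability $q^2(1+p)/(1-pq)$. The walk is then at $b+2$ or at $b$, respectively. By the gambler's ruin formula, it next leaves $[b,b+2]$ downward with probability $q^3/(1-2pq)$ in the first case, and $q(1-pq)/(1-2pq)$ in the second. Therefore

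$$\mathbb P(R^i_3=-)=\frac{q^3\big[p^2(1+q)+(1+p)(1-pq)\big]}{(1-pq)(1-2pq)}=\frac{q^3(1+2p^2)}{(1-pq)(1-2pq)}.$$

*Q.E.D.*

## APPENDIX B: PROOF OF THE SQUARE-ROOT BARRIER

Assume that $\sum_t\varepsilon_t<\infty$. Let $H_i=(a_{i,0},a_{i,1},\ldots)$, and write $H[n]$ for the first $n$ entries of a sequence $H$. We use two properties of the path.

- **(P1)** Given $\theta$, the process is invariant under shifts of the agents, and $H_i$ is independent of $(s_j)_{j>i}$.
- **(P2)** For $n\ge0$, the prefix $H_{i+k}[n+k]$ is a function of $H_i[n]$ and $s_{i+1},\ldots,s_{i+k}$.

*Step 1: a history of positive probability.* By the Borel–Cantelli lemma, $H_0$ is eventually $\top$, $\mathbb P$-almost surely. There are countably many such sequences, so one of them, $h$, has $\alpha:=\mathbb P(H_0=h)>0$. (Drakopoulos et al. (2013) use countability in a similar way.) Choose $n_0\ge1$ with $h_t=\top$ for all $t\ge n_0$.

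Let $\bar h$ be the reflection of $h$. By neutrality, $\mathbb Q(H_0=\bar h)=\alpha$, and we may define

$$c_n=\mathbb Q(H_0[n]=h[n])=\mathbb P(H_0[n]=\bar h[n]).$$

The first event involves finitely many signals and has positive $\mathbb P$-probability, so $c_n>0$. Also $c_n\le\varepsilon_{n-1}$ for $n>n_0$, so $\sum_n c_n<\infty$.

*Step 2: late conversions are rare.* Let $T(H)\le\infty$ be the first time at which $H$ differs from $\bar h$. For $t\ge n_0$, the event $\{T(H_0)=t\}$ is known to agent 0 at time $t$, and on it $a_{0,t}\ne\bot$. Summing (2.1) over $t\ge n$ gives

$$\mathbb Q\big(n\le T(H_0)<\infty\big)\le e^B\,\mathbb P\big(T(H_0)\ge n\big)=e^Bc_n,\qquad n\ge n_0.\tag{B.1}$$

*Step 3: an auxiliary process.* Put $H^*_0=h$. For $k\ge1$, let $H_k^*$ be the history that the convention produces from $H^*_{k-1}$ and $s_k$. Put $T_k=T(H^*_k)$, which is a function of $s_1,\ldots,s_k$. By (P2), $H_k^*[k]=H_k[k]$. Hence

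$$\mathbb Q(T_k\ge k)\ge\alpha,\qquad \mathbb Q(H^*_k[m]=h[m])=c_m\quad(m\le k).\tag{B.2}$$

Choose an even $d\ge2n_0$ with $\sum_{j\ge1}c_{jd/2}\le\alpha/4$, and let $\mathcal K=\{d,2d,3d,\ldots\}$. Define

$$G=\big\{H^*_k[k/2]\ne h[k/2]\text{ for all }k\in\mathcal K\big\}.$$

By (B.2), $\mathbb Q(G^c)\le\alpha/4$.

*Step 4: attributing conversions to their sources.* Fix $n\ge n_0$. For $k\in\mathcal K$ with $k\le2n$, let $E_k$ be the event, in the original process, that

- $H_{-k}[n]=h[n]$;
- $H_{-j}[n]\ne h[n]$ for all $j\in\mathcal K$ with $j<k$;
- $n\le T(H_0)<n+k$.

These events are disjoint, so by (B.1) their $\mathbb Q$-probabilities sum to at most $e^Bc_n$.

To bound $\mathbb Q(E_k)$ from below, shift the labels by $k$. The first condition becomes $H_0[n]=h[n]$. It has probability $c_n$ and is independent of the auxiliary process. When it holds, (P2) gives $H_j[n+j]=H^*_j[n+j]$ for all $j\ge1$.

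The second condition again concerns the agents $j\in\mathcal K$ with $j<k$. It is implied by $G$, because $j/2\le n$. The third condition depends only on $H_k[n+k]$, so it becomes $n\le T_k<n+k$. Thus

$$\mathbb Q(E_k)\ge c_n\,\mathbb Q(G,\ n\le T_k<n+k).$$

Summing over $k$ and cancelling $c_n$, we obtain

$$\sum_{k\in\mathcal K,\ k\le2n}\mathbb Q(G,\ n\le T_k<n+k)\le e^B.\tag{B.3}$$

*Step 5: the opinion travels slowly.* Fix $t\ge n_0$, and sum (B.3) over $n_0\le n\le t$. If $k\le T_k\le t$, then each of the $k/2$ integers $n\in(T_k-k/2,\,T_k]$ satisfies $n_0\le k/2<n\le t$ and $n\le T_k<n+k$. Hence

$$\sum_{k\in\mathcal K}\frac k2\,\mathbb Q(G,\ k\le T_k\le t)\le e^Bt.\tag{B.4}$$

Suppose that $\mathbb Q(T_k>t)<\alpha/4$ for $k=d,2d,\ldots,md$. By (B.2), each of the first $m$ probabilities in (B.4) is then at least $\alpha/2$. It follows that $\alpha dm^2/8\le e^Bt$. So, for a constant $C_1$, there is a $k\le C_1\sqrt t$ with

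$$\mathbb Q(T_k>t)\ge\alpha/4.$$

*Step 6: changing the state.* The event $A=\{T_k>t\}$ depends on $k$ signals. The data processing inequality gives

$$kD\ge\mathbb Q(A)\log\frac1{\mathbb P(A)}-\log2.$$

If $H_0=h$ and $A$ occurs, then $H_k=H_k^*$, and so $a_{k,t}=\bot$. By (P1),

$$\varepsilon_t\ge\alpha\,\mathbb P(A)\ge\alpha\exp\Big(-\frac4\alpha\big(C_1D\sqrt t+\log2\big)\Big).$$

This is the required bound. If instead $\sum_t\varepsilon_t=\infty$, then $\varepsilon_t\ge t^{-2}$ infinitely often, which gives the last assertion of Theorem 2. *Q.E.D.*

PROOF OF COROLLARY 2: Let $|\lambda|\le M$. Group the agents into consecutive blocks of size $r$, and let $H_i$ be the history of block $i$. Properties (P1) and (P2) hold for blocks. Step 1 yields a history $h$ in which all members eventually play $\top$. Apart from replacing $D$ by $rD$, only Step 2 needs a new argument.

For $t\ge n_0$ and a member $j$ of the block, let $E$ be the event that the block follows $\bar h$ before time $t$ and $a_{j,t}\ne\bot$. Agent $j$ observes all earlier members of her block. She also observes every agent upstream of her whom a later member observes. Hence $E$ is determined by her information and the signals of the later members.

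Those signals are conditionally independent of her information, and their likelihood ratio is at most $e^{rM}$. Thus $\mathbb Q(E)\le e^{B+rM}\mathbb P(E)$. Summing over $j$ and $t$ gives (B.1) with $re^{B+rM}$ in place of $e^B$. *Q.E.D.*

## APPENDIX C: THE ERROR PROBABILITY OF (A1: DEFER)

Constants in this appendix depend only on $p$ and $\eta$. Events invariant under reflection have the same probability in both states. Let $Y_{i,t}$ be the log-ratio of the history $(a_{i,0},\ldots,a_{i,t})$, and put $\kappa_{i,t}=a_{i,t}Y_{i,t}$. By (2.1) and its reflection, $\kappa_{i,t}\ge-\eta$.

Call agent $i$ *unsure* at time $t$ if $\kappa_{i,t}<\ell-\eta$, and *sure* otherwise. At time $t+1$ she *dissents* if $a_{i,t+1}\ne a_{i-1,t}$, and she *flips* if $a_{i,t+1}\ne a_{i,t}$. Since $\phi_{i,t+1}=\ell s_i+Y_{i-1,t}$, she dissents exactly when her predecessor is unsure at time $t$ and $s_i\ne a_{i-1,t}$.

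*Step 1: summability.* We begin with a quantitative form of the imitation argument of Gale and Kariv (2003). Let $u_t$ be the probability of being unsure at time $t$, and $f_t$ that of flipping at time $t+1$. Let $g_t=\mathbb P(a_{i,t}\ne a_{i-1,t})$. Comparing $a_{i,t+1}$ first with $a_{i-1,t}$ and then with $a_{i,t}$ gives

$$\varepsilon_t-\varepsilon_{t+1}=\mathbb E\big[\tanh(|\phi_{i,t+1}|/2);\ \text{dissent}\big]\ge q\tanh(\eta/2)\,u_t,$$

$$\varepsilon_t-\varepsilon_{t+1}=\mathbb E\big[\tanh(\kappa_{i,t+1}/2);\ \text{flip}\big]\ge\tanh\big((\ell-\eta)/2\big)(f_t-u_{t+1})-u_{t+1}.$$

Also $g_t\le f_t+u_t$, since a disagreement is followed by a flip or a dissent. Hence $\varepsilon_t$ is nonincreasing, and

$$\sum_{t\ge\tau}(f_t+g_t)\le C\varepsilon_\tau.\tag{C.1}$$

Given $\theta$, the actions $a_{i,t}$ and $a_{i-t-1,t}$ are independent. So $2\varepsilon_t(1-\varepsilon_t)\le(t+1)g_t$, and (C.1) forces $\varepsilon_t\to0$.

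*Step 2: flips are inherited.* A sure agent who does not flip remains sure. To see this, suppose that her action is $+$. Her history then has log-ratio at least $\ell-\eta>\eta$, while its continuation by a flip has log-ratio at most $\eta$. Removing that continuation cannot lower the log-ratio.

Now suppose that $a_{i,t}=a_{i-1,t}$. If this action equals $s_i$, agent $i$ does not dissent at time $t+1$. If it differs from $s_i$, she copied it from a predecessor who was sure at time $t-1$ and has not flipped, so again she does not dissent. Thus an agent who agrees with her predecessor does not flip.

Let $N_i$ count the flips of agent $i$ after time $\tau$. The actions to which she flips form an alternating subsequence of her predecessor's actions from time $\tau$ on. Consequently,

$$N_i\le N_{i-1}+\mathbf 1\{a_{i,\tau}\ne a_{i-1,\tau}\}.\tag{C.2}$$

*Step 3: few flips are wrong.* Let $k\le\tau$. Iterate (C.2) $k+1$ times, and note that $N_{i-k-1}$ is conditionally independent of $a_{i,k}$. With (C.1), this gives

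$$\mathbb E_{\mathbb P}[N_i;\ a_{i,k}=-]\le C\varepsilon_k\varepsilon_\tau+(k+1)g_\tau.$$

Let $V_\tau$ be the expected number of flips to $+$ after time $\tau$ under $\mathbb Q$. By neutrality, those with $a_{i,k}=+$ contribute at most the left side above. By (2.1), those with $a_{i,k}=-$ contribute at most $e^\eta$ times as much. Therefore

$$V_\tau\le C'\big(\varepsilon_k\varepsilon_\tau+(k+1)g_\tau\big).\tag{C.3}$$

*Step 4: the rate.* Let $t'\ge\tau$, and suppose that agent $i$ is wrong at time $t'$. Either two neighbors among $i-\tau-1,\ldots,i$ disagree at time $t'$, or agents $i$ and $i-\tau-1$ are both wrong. In the latter case, either both were wrong at time $\tau$, or one of them has since flipped to the wrong action. Thus

$$\varepsilon_{t'}\le(\tau+1)g_{t'}+\varepsilon_\tau^2+2V_\tau.\tag{C.4}$$

Suppose that $t^\beta\varepsilon_t$ is unbounded. Then there are arbitrarily large $t$ such that $\varepsilon_m\le(t/m)^\beta\varepsilon_t$ for all $1\le m\le t$. Fix $M\ge2$ and $k$. For such a large $t$, (C.1) provides $t'\in[t/2,t]$ and $\tau\in[t/(2M),t/M]$ with

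$$g_{t'}=O\big(2^\beta\varepsilon_t/t\big),\qquad g_\tau=O\big((2M)^{\beta+1}\varepsilon_t/t\big).$$

Insert these bounds in (C.3) and (C.4). Using $\varepsilon_t\le\varepsilon_{t'}$ and $\varepsilon_\tau\le(2M)^\beta\varepsilon_t$, and dividing by $\varepsilon_t$, we get

$$1\le C''\Big(2^\beta\,\frac{\tau+1}t+(2M)^{2\beta}\varepsilon_t+(2M)^\beta\varepsilon_k+\frac{(k+1)(2M)^{\beta+1}}t\Big).$$

Letting $t\to\infty$, then $k\to\infty$, and then $M\to\infty$ gives a contradiction. Hence $\varepsilon_t=O(t^{-\beta})$ for every $\beta$. In particular the errors are summable, and Theorem 2 supplies the lower bound. *Q.E.D.*

## APPENDIX D: RATIONALITY AND ACCURACY OF (A2: RECORD)

For a word $u$, let $|u|_-$ be its number of minuses. Let $\Lambda_j(u)$ be the log-ratio of the event that $w^j$ begins with $u$. We consider only words for which this event has positive probability. By symmetry, reflecting $u$ changes the sign of $\Lambda_j(u)$.

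Say that level $z$ is *settled* at agent $j$ if she is the last agent of stage $z$ or belongs to a later stage.

**LEMMA 3** *If $L$ is large enough, then whenever level $z$ is settled at $j$,*

$$\Lambda_j(+^{z-1}-)\le-\ell+\eta\qquad\text{and}\qquad\mathbb P(w^j_z=-)\le(z+1)(q/p)^z.$$

PROOF: The case $z=1$ is immediate, so let $z\ge2$. Add fictitious independent signals before agent 1, so that $R^j$ is defined.

The agents $j-Lz+1,\ldots,j$ all use words of length at least $z$. So the first $z$ letters of $w^j$ result from applying their maps $F_s$ to some word of length $z$. Every such word begins the record word of some walk. By (5.1), $w^j$ and $R^j$ therefore agree in their first $z$ letters whenever $\rho_z\le Lz$.

If $\rho_z>Lz$, then $|W_{Lz}|<z$. Fix $\delta\in(0,1)$ with $(1+\delta)/(1-\delta)\le e^\eta$. By Hoeffding's inequality, for large $L$ this event has probability at most

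$$\exp\Big(-\frac{((p-q)L-1)^2}{2L}\,z\Big)\le\delta q^{2z}$$

in either state, for all $z$.

If $R^j$ begins with $+^{z-1}-$, then $W_{\rho_z}=-1$. So that event has log-ratio $-\ell$, by (2.3). It has probability at least $q^{2z}$ in either state, since $z-1$ upward steps followed by $z$ downward steps produce it. The first claim follows.

If $R^j_z=-$, then for some $m\in\{0,\ldots,z-1\}$ the walk visits $m$ and later $m-z$. This has $\mathbb P$-probability at most $z(q/p)^z$. Adding $\delta q^{2z}\le(q/p)^z$ gives the second claim. *Q.E.D.*

**LEMMA 4** *With this $L$, every agent $j$ is $\eta$-rational. Moreover, for every word $u$ ending in a minus:*

- *(a) $\Lambda_j(u)\le\eta$;*
- *(b) $\Lambda_j(u)\ge-\ell\,|u|_-$;*
- *(c) $\Lambda_j(u)\le-\ell(|u|_--1)+\eta$ if $u$ ends in $+-$;*
- *(d) $\Lambda_j(u)\le-\ell+\eta$ if $|u|_-\ge2$.*

PROOF: We use induction on $j$. The case $j=1$ is clear. Let $v$ be as in (A2), and let $\Lambda$ denote the log-ratios of its prefixes.

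We first check that $\Lambda$ satisfies (a)–(d). The only new words arise when a final minus is repeated. The repetition leaves the event unchanged, so (a) and (b) persist, and (c) does not apply. Property (d) is inherited if the original word had at least two minuses. Otherwise it follows from Lemma 3, because agent $j-1$ is the last of her stage.

*Rationality and (a).* At time zero the agent follows her signal. At later times, take $s_j=+$ by symmetry. Having seen the prefix $u'$ of $v$, she has log-odds $\phi=\ell+\Lambda(u')$.

- If $u'$ ends in a plus, she plays $+$. The reflection of (a) gives $\phi\ge\ell-\eta>0$.
- If $u'$ ends in its only minus, she plays $+$. Property (b) gives $\phi\ge0$.
- If $u'$ ends in a later minus, she plays $-$. Property (d) gives $\phi\le\eta$.

After her last letter she learns nothing more. So she is $\eta$-rational, and the reflection of (2.1) yields (a) for $\Lambda_j$.

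*Property (b).* Let $u$ have length $z$ and first letter $s$. The event that $w^j$ begins with $u$ is the disjoint union, over all $u'$ with $F_s(u')=u$, of the events

$$\{s_j=s,\ v\text{ begins with }u'\}.$$

These have log-ratios $\ell s+\Lambda(u')$. If $u$ contains a plus, every such $u'$ ends in a minus and has $|u'|_-=|u|_-+s$. So (b) for $\Lambda$ gives (b) for $\Lambda_j$.

Now let $u=-^z$. The case $z=1$ is trivial. For $z\ge2$, the event says that $s_j=-$ and that the first $z$ letters of $v$ contain at most one plus. Then $v$ begins either with $-^{z-1}$, or with a word of length $z$ that has exactly one plus and ends in a minus. These alternatives are disjoint, and each has log-ratio at least $-\ell(z-1)$. Adding $-\ell$ for her own signal proves (b).

*Property (c).* If $|u|_-=1$, this is (a). Otherwise every $u'$ with $F_s(u')=u$ also ends in $+-$. Indeed, if $s=+$, the changed letter precedes all the minuses of $u$. If $s=-$, it precedes all the pluses of $u$. In neither case is it one of the last two letters. Since $|u'|_-=|u|_-+s$, property (c) passes from $\Lambda$ to $\Lambda_j$.

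*Property (d).* We use induction on the length of $u$. If $u$ ends in $+-$, apply (c). Otherwise $u$ is a word $u''$ followed by a minus, where $u''$ itself ends in a minus. We claim that $\Lambda_j(u'')\le-\ell+\eta$. This holds by induction if $|u''|_-\ge2$. If $|u''|_-=1$, it holds by Lemma 3, since $u''$ is shorter than $w^j$ and so its level is settled.

The continuation of $u''$ by a plus either has probability zero, or has log-ratio at least $-\eta>-\ell+\eta$, by the reflection of (a). Removing it cannot raise the log-ratio. Hence $\Lambda_j(u)\le\Lambda_j(u'')\le-\ell+\eta$. *Q.E.D.*

PROOF OF THEOREM 4: Rationality is Lemma 4. If agent $n$ is in stage $y$, then $y(y-1)/2<n\le Ly^2$. Her last letter is played at time $n+y-1\le n+\sqrt{2n}$.

For $y\ge2$, level $y-1$ is settled at $n$. By Lemma 3, the guess $w^n_{y-1}$ is wrong with probability at most $y(q/p)^{y-1}$. This guess is based on her information, so by (2.2) her final action is wrong with probability at most $2e^\eta y(q/p)^{y-1}$. Since $y\ge\sqrt{n/L}$, this is at most $Ce^{-c\sqrt n}$. Enlarging $C$ covers the first stage. *Q.E.D.*
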